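# The Bayes Risk of Selecting the Most Probable Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most probable best (MPB) among $k$ simulated solutions is the one most likely to be optimal when an input parameter takes $B$ values with known probabilities. We ask how accurately it can be selected from $n$ replications when the unknown means have independent normal priors. We determine the smallest probability of false selection (PFS) up to a constant factor that does not depend on $n$, $B$, or the parameter probabilities. The answer is the probability that the MPB changes when the conditional optima are redrawn at explicit rates. An index rule attains it without ever consulting which solution is in the lead. For equally likely parameters, a prior that favors no solution, and $n\ge B$, the optimal PFS has order $\sqrt{B/n}$, whereas the best static allocation gives $\min\{(B/n)^{1/4},B/\sqrt n\}$. Over all problems, the largest factor by which sequential sampling can reduce the PFS has order $\min\{B^{1/2},n^{1/6}\}$.

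## 1. Introduction

When a simulator's input model is uncertain, different solutions may be optimal under different input parameters. Kim, Kim, and Song (2022) propose selecting the *most probable best* (MPB). Each of $B$ parameter values casts a vote, weighted by its probability, for its conditional optimum, and the solution with the largest total wins. Finding the MPB is a nested ranking and selection (R&S) problem, since every vote must be learned by simulation.

Kim et al. fix the means, derive the large deviations rate of the probability of false selection (PFS) for static allocations, and design algorithms that track a relaxation of the rate-optimal allocation. Song and Kim (2025) add input data collection. These analyses let the budget $n$ grow while the problem stays fixed. They do not say how large $n$ must be relative to $B$, which matters because a large problem typically contains many nearly tied inner comparisons. Moreover, tracking a static allocation does not secure its error rate, even in classical R&S (Goldberger 2026, Li and Wan 2026). Kim et al. name Bayesian and dynamic programming formulations as future directions.

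We ask what the best achievable PFS is at a given budget when the means are drawn from their normal learning model, and how much of that accuracy requires sequential sampling. We answer both questions up to constant factors, for every $n$, every $B$, and every vector of parameter probabilities. The bounds are multiplicative, so they remain informative when the PFS is very small. To our knowledge, they are the first matching finite-budget bounds for the MPB problem.

Three lines of work are close to ours. The first treats a single Bayesian R&S problem, the case $B=1$. With a fixed budget, its PFS has order $n^{-1/2}$ (Atsidakou et al. 2023, Huang et al. 2026). If only the *expected* sample size is limited to $m$, the error falls to order $1/m$ (Jang et al. 2024, Russo and Pacchiano 2026), by means of shrinking boundaries of the kind studied by Lai (1988). Our analysis of a single parameter is a version of these results.

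The second line is nested simulation. Broadie et al. (2011) introduce adaptive inner sampling, and Giles and Haji-Ali (2019) show that it improves the variance of an inner indicator's error from $m^{-1/2}$ to $m^{-1}$. Wang et al. (2022) find a polynomial gain from adaptivity in estimating the median of a reservoir of arms. The same mechanism drives our upper bound. Those papers estimate functionals of identically distributed scenarios, whereas we bound the probability of a wrong decision under arbitrary weights.

The third line concerns voting with errors. Benjamini et al. (1999) and Peres (2004) bound the effect of independent errors on weighted majority. Feige et al. (1994) and Gu et al. (2025) count the noisy queries needed to evaluate a threshold function on worst-case inputs. Our main technical step shows that, in the MPB problem, no adaptive policy beats a particular pattern of independent errors by more than a constant factor.

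Section 2 sets up the problem. Section 3 gives the optimal PFS, Section 4 a procedure that attains it, and Section 5 the comparison with static allocations. Section 6 concludes. The Electronic Companion contains the proofs.

## 2. Problem Definition

There are $k\ge2$ solutions and parameters $\theta_1,\dots,\theta_B$ with known probabilities $p_1\ge\dots\ge p_B>0$. We adopt the learning model of Kim et al. (2022):
$$\eta_i(\theta_b)\sim N\big(\mu_{i,0}(\theta_b),\sigma_{i,0}^2(\theta_b)\big),\qquad Y_{ir}(\theta_b)\mid\eta\sim N\big(\eta_i(\theta_b),\lambda_i^2(\theta_b)\big).$$
The means are independent, and the replications are independent given the means. The prior and the simulation variances are known.

**Assumption 1.** For some $L\ge1$ and all $(i,b)$, $|\mu_{i,0}(\theta_b)|\le L$ and $\sigma_{i,0}(\theta_b),\lambda_i(\theta_b)\in[1/L,L]$.

Throughout, $c$ and $C$ are positive constants that depend **only on $k$ and $L$** and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

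The *vote* of $\theta_b$ is $V_b=\arg\min_i\eta_i(\theta_b)$, and $\nu_b$ denotes its prior law. The MPB is
$$i^*=f(V),\qquad f(v)=\arg\max_i\sum_bp_b\mathbf 1\{v_b=i\},$$
with ties given to the smallest index. The prior is *neutral* if, at each $\theta_b$, all $k$ means have the same prior law.

A procedure runs at most $n\ge1$ replications and returns a solution $\hat\imath$. It may randomize, and it may choose each solution-parameter pair using all earlier outputs. Its PFS is $\mathrm P(\hat\imath\ne i^*)$, where the probability includes the prior. Let $\mathrm{PFS}^{\rm seq}_n$ be the infimum over all procedures. Let $\mathrm{PFS}^{\rm st}_n$ be the infimum over *static* procedures, which fix their sample sizes before seeing any output.

## 3. Finite-Budget Analysis of the Optimal PFS

For $\varepsilon\in[0,\infty)^B$, obtain $V^\varepsilon$ from $V$ by independently redrawing each $V_b$ from $\nu_b$ with probability $\min\{\varepsilon_b,1\}$. The *noise sensitivity* of the MPB is
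$$\mathrm{NS}(\varepsilon)=\mathrm P\big(f(V)\ne f(V^\varepsilon)\big).$$
This quantity involves neither a policy nor any simulation output.

We next define a *target effort* $m_b$ for each parameter. If $B\le\sqrt n$, set $m_b=\sqrt n$. Otherwise set
$$m_b=\min\{\tau p_b,\sqrt n\},\qquad\text{where }\tau\text{ solves}\quad\sum_b\min\{m_b,m_b^2\}=n.\tag{1}$$
A solution exists because the sum rises continuously from $0$ to $B\sqrt n>n$. Let $\varepsilon^*_b=\min\{1,1/m_b\}$.

**Theorem 1.** *For all $n$, $B$, and $p$,*
$$\mathrm{PFS}^{\rm seq}_n\asymp\mathrm{NS}(\varepsilon^*).$$

The following intuition explains (1). An expected effort $m_b$ leaves vote $b$ wrong with probability of order $1/m_b$. The resulting variance of a vote total has order $\sum_bp_b^2/m_b$, which is smallest when $m_b\propto p_b$. The cap appears because a gap below $n^{-1/2}$ cannot be resolved even with the whole budget. The square discounts parameters that are too light to be worth one replication. Without it, a multitude of tiny weights could absorb the budget although their total vote is nearly deterministic.

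This intuition does not give the lower bound. A policy can abandon hard comparisons or concentrate on the votes of the current leader. In addition, the PFS may be driven by rare events on which normal approximation fails. The proof hides the winners of a random set of near ties and reveals all other votes. Under (1), the cost of uncovering a hidden vote is at least proportional to its squared weight, or else exceeds the budget. A policy can therefore uncover only a small share of the hidden variance, and we show that this leaves a constant share of the error.

**Corollary 1.**

1. *For all $p$ and all priors, $\mathrm{PFS}^{\rm seq}_n\le C\sqrt{B/n}$.*
2. *If $p_b=1/B$ and the prior is neutral, then $\mathrm{PFS}^{\rm seq}_n\asymp\min\{1,\sqrt{B/n}\}$.*
3. *If $n\ge B^2$, then $\mathrm{PFS}^{\rm seq}_n\asymp n^{-1/2}\sum_b\mathrm P(\text{redrawing }V_b\text{ changes the MPB})$.*

Equal weights with a neutral prior are thus the hardest case, up to a constant. Part 3 shows that the difficulty can be sensitive to the weights. Take $k=2$, a neutral prior, and $n\ge B^2$, and spread probability $0.1$ evenly over $B-2$ parameters. If the other two have probabilities $(0.45,0.45)$, the optimal PFS has order $\sqrt{B/n}$. With $(0.46,0.44)$, a light vote is pivotal with exponentially small probability, and the order is $n^{-1/2}$.

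## 4. Sequential Learning Procedure

Algorithm 1 gives all solutions at $\theta_b$ a common sample size $R_b$. Let $\hat\Delta_b$ be the gap between the two smallest sample means there, with $\hat\Delta_b=0$ when $R_b=0$.

**Algorithm 1** (input: budget $n$ and efforts $m_1,\dots,m_B$)

1. Set $R_b=0$ for all $b$.
2. Choose $b$ to minimize the index
$$I_b=\sqrt{R_b}\,\hat\Delta_b+\log_2\frac{\sqrt{\max\{R_b,1\}}}{m_b}.$$
3. If the remaining budget allows, increase $R_b$ to $\max\{1,4R_b\}$ by simulating every solution at $\theta_b$, and return to Step 2.
4. Draw all $kB$ means from the posterior, and return the MPB of this draw.

**Theorem 2.** *Suppose $0<m_b\le\sqrt n$ for all $b$ and $\sum_{b:m_b>1}m_b\le n$. Then the PFS of Algorithm 1 is at most $C\,\mathrm{NS}(1/m_1,\dots,1/m_B)$. In particular, with the target efforts of Section 3, it is at most $C\,\mathrm{PFS}^{\rm seq}_n$.*

The algorithms of Kim et al. (2022) sample where a weighted squared standardized gap is smallest, with balance weights computed from the estimated vote totals. The index $I_b$ differs in two respects. Its logarithmic term demands less evidence from a comparison as that comparison becomes expensive. It also ignores the vote totals, and the prior enters only in Step 4. Consequently, using the vote totals or the prior to direct sampling improves the Bayes PFS by at most a constant factor.

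## 5. Comparison with Static Allocation

Static procedures admit a similar characterization, with a square root in the rates.

**Theorem 3.** *With the minimum taken over nonnegative integers $N_b$ such that $\sum_bN_b\le n$,*
$$\mathrm{PFS}^{\rm st}_n\asymp\min_N\mathrm{NS}\big((1+N_1)^{-1/2},\dots,(1+N_B)^{-1/2}\big).$$
*If $p_b=1/B$ and the prior is neutral, then $\mathrm{PFS}^{\rm st}_n\asymp\min\{1,(B/n)^{1/4},B/\sqrt n\}$.*

**Table 1.** Order of the optimal PFS for equal weights and a neutral prior.

| Budget | Sequential | Static |
|---|---|---|
| $n\le B$ | $1$ | $1$ |
| $B\le n\le B^3$ | $(B/n)^{1/2}$ | $(B/n)^{1/4}$ |
| $n\ge B^3$ | $(B/n)^{1/2}$ | $B/\sqrt n$ |

In this setting, a small target PFS $\alpha$ requires a sequential budget of order $B/\alpha^2$ and a static budget of order $\min\{B/\alpha^4,B^2/\alpha^2\}$. The two orders agree when $B=1$, so the polynomial gain comes from the nested structure. No other weights or prior produce a larger worst-case ratio of error probabilities.

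**Theorem 4.** *For all $n$ and $B$, with the supremum taken over problems that satisfy Assumption 1 and have at most $B$ parameters,*
$$\sup\frac{\mathrm{PFS}^{\rm st}_n}{\mathrm{PFS}^{\rm seq}_n}\asymp\min\{B^{1/2},n^{1/6}\}.$$

## 6. Conclusions

Up to a constant factor, the Bayes risk of MPB selection is the noise sensitivity of a weighted vote. One scalar equation determines the rates, and an index rule attains the risk. Static allocations can lose a factor of order $n^{1/6}$, and no more.

We have not optimized the constants, and our proofs allow them to grow exponentially in $k$. The results therefore do not rank Algorithm 1 against existing procedures on any particular instance. The sharp dependence on $k$, and priors that are correlated across parameters, remain open.

## References

Atsidakou A, Katariya S, Sanghavi S, Kveton B (2023) Bayesian fixed-budget best-arm identification. arXiv:2211.08572.

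Benjamini I, Kalai G, Schramm O (1999) Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.

Blais E, O'Donnell R, Wimmer K (2010) Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

Broadie M, Du Y, Moallemi CC (2011) Efficient risk estimation via nested sequential simulation. *Management Science* 57.

Devroye L, Lugosi G (2008) Local tail bounds for functions of independent random variables. *Annals of Probability* 36.

Dzindzalieta D, Götze F (2020) Half-spaces with influential variable. *Theory of Probability and Its Applications* 65.

Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. *SIAM Journal on Computing* 23.

Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

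Gu Y, Li X, Xu Y (2025) Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

Huang Y, Hou Y, Tan VYF (2026) Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203.

Jang K, Komiyama J, Yamazaki K (2024) Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.

Keller N, Klein O (2019) Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*. arXiv:1710.07429.

Kim T, Kim KK, Song E (2022) Selection of the most probable best. arXiv:2207.07533.

Lai TL (1988) Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics* 16.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Peres Y (2004) Noise stability of weighted majority. arXiv:math/0412377.

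Russo A, Pacchiano A (2026) The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.

Song E, Kim T (2025) Optimizing input data collection for ranking and selection. arXiv:2502.16659.

Wang Y, Baharav TZ, Han Y, Jiao J, Tse D (2022) Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*. arXiv:2211.01743.

---

# Electronic Companion

For the target efforts of Section 3, write $\psi_b=\min\{m_b,m_b^2\}=m_b^2\varepsilon_b^*$. Then $\psi_b\le\sqrt n$, $\varepsilon^*_b\ge n^{-1/2}$, and $\sum_b\psi_b\le n$, with equality when $B>\sqrt n$. We use Harris's inequality, which states that nondecreasing functions of independent Bernoulli variables are nonnegatively correlated.

## EC.1. Auxiliary Results

### EC.1.1. Near ties and couplings

**Lemma EC.1.** *There is $c_0=c_0(k,L)\in(0,1/4]$ with the following property. Let $D_b$ consist of the first $t\ge0$ replications of every solution at $\theta_b$. For any $i\ne j$, some measure $Q_b$ of mass $c_0(1+t)^{-1/2}$ lies below both $\mathrm P(D_b\in\cdot\,,V_b=i)$ and $\mathrm P(D_b\in\cdot\,,V_b=j)$. In particular, $\nu_b(i)\ge c_0$.*

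*Proof.* Let $\delta=(1+t)^{-1/2}$. Consider the mean vectors $y$ with $y_i\in[0,1]$, $y_j\in(y_i,y_i+\delta]$, and all other coordinates in $(2,3]$. They form a set of volume $\delta$ on which $i$ is best. Swapping $y_i$ and $y_j$ gives a vector $y'$ at which $j$ is best.

The laws of $D_b$ under $y$ and $y'$ are normal with a common covariance and squared Mahalanobis distance at most $2L^2$. Their minimum therefore has mass at least $2\Phi(-L)$. The prior density is at least $c$ on $[0,3]^k$. Integrate $c$ times this minimum over $y$, and scale down to the stated mass. ∎

Call the law of a pair $(V_b,V_b')$ *positive* if both marginals are $\nu_b$ and its $k\times k$ matrix is symmetric and positive semidefinite. A conditionally i.i.d. pair with marginal $\nu_b$ has a positive law. For a $\{0,1\}$-valued $g$, let $\mathrm{NS}_g(\varepsilon)=\mathrm P(g(V)\ne g(V^\varepsilon))$.

**Lemma EC.2.** *Let the pairs $(V_b,V_b')$ be independent with positive laws.*

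*(a) $\mathrm{NS}_g$ is nondecreasing and subadditive. Hence $\mathrm{NS}_g(K\varepsilon)\le2K\,\mathrm{NS}_g(\varepsilon)$ for $K\ge1$.*

*(b) If $\mathrm P(V_b\ne V_b')\le\varepsilon_b$ for all $b$, then $\mathrm P(g(V)\ne g(V'))\le C\,\mathrm{NS}_g(\varepsilon)$.*

*(c) If $\mathrm E(u(V_b)-u(V_b'))^2\ge2\varepsilon_b\operatorname{Var}u(V_b)$ for all $u$ and $b$, then $\mathrm P(g(V)\ne g(V'))\ge\mathrm{NS}_g(\varepsilon)$.*

*Proof.* The operator $u\mapsto\mathrm E[u(V_b')\mid V_b=\cdot\,]$ on $L^2(\nu_b)$ has an orthonormal eigenbasis $u_{b,0}=1,u_{b,1},\dots,u_{b,k-1}$. Its eigenvalues are $1-d_{b,a}$, where
$$d_{b,a}=\tfrac12\mathrm E\big(u_{b,a}(V_b)-u_{b,a}(V_b')\big)^2\in[0,1].$$
The standard expansion of $g$ in the product basis gives
$$\mathrm P(g(V)\ne g(V'))=2\sum_{a}\hat g_a^2\Big[1-\prod_{b:a_b\ne0}(1-d_{b,a_b})\Big].\tag{EC.1}$$
In the same basis, $\mathrm{NS}_g(\varepsilon)$ is given by (EC.1) with $\min\{\varepsilon_b,1\}$ in place of $d_{b,a_b}$.

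The bracket is then the probability that $U_b\le\varepsilon_b$ for some $b$ with $a_b\ne0$, for independent uniforms $U_b$. This probability is monotone and subadditive, which proves (a). Since $|u_{b,a}|\le c_0^{-1/2}$, we have $d_{b,a}\le2\mathrm P(V_b\ne V_b')/c_0$, which proves (b). Under (c), $d_{b,a}\ge\varepsilon_b$ for $a\ne0$. ∎

Let $g_j=\mathbf 1\{f=j\}$. Because $\mathbf 1\{f(v)\ne f(v')\}=\frac12\sum_j\mathbf 1\{g_j(v)\ne g_j(v')\}$, Lemma EC.2 also applies to $f$ and $\mathrm{NS}$. Let $q_j=\mathrm P(i^*=j)$, and let $j_0$ maximize $q_j$. Then
$$\mathrm{NS}(\varepsilon)\asymp\sum_{j\ne j_0}\mathrm{NS}_{g_j}(\varepsilon),\qquad\mathrm{NS}_{g_j}(\varepsilon^*)\ge\frac{q_j}{2\sqrt n}\quad(j\ne j_0).\tag{EC.2}$$
The second bound follows from (a), since $\mathrm{NS}_{g_j}(\mathbf 1)=2q_j(1-q_j)\ge q_j$.

### EC.1.2. Threshold functions

Let $g=\mathbf 1\{\sum_{b\in\mathcal C}p_bs_b>T\}$, where the $s_b$ are independent uniform signs. For $A\subseteq\mathcal C$, define
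$$\|A\|^2=\sum_{b\in A}p_b^2,\qquad v(A)=\mathrm E\operatorname{Var}(g\mid s_b,\ b\notin A).$$
The function $v$ is nondecreasing in $A$. Replacing $g(s)$ by $1-g(-s)$ if necessary, we may always take $T\ge0$, so that $\mathrm Eg\le1/2$.

The *influence* of a coordinate is the probability that negating it changes $g$. We use the lower bound in Theorem 1.4 of Keller and Klein (2019). It states that if the squared weights sum to one, the largest weight is $a$, and $\mathrm Eg\le1/2$, then the largest influence is at least an absolute constant times $\mathrm Eg\cdot\min\{1,a\sqrt{\log(1/\mathrm Eg)}\}$.

Influences are ordered like the weights, as one sees by fixing all but two signs. Hence a heaviest coordinate $b$ has
$$\text{influence}\ \ge c\,\frac{p_b}{\|\mathcal C\|}\operatorname{Var}g.\tag{EC.3}$$
This weaker form is due to Dzindzalieta and Götze (2020).

**Lemma EC.3.** *(a) There is an absolute constant $\rho\in(0,1)$ such that the following holds. A randomized adaptive algorithm that always reads signs of total squared weight at most $\rho\|\mathcal C\|^2$ predicts $g$ with error probability at least $c\operatorname{Var}g$.*

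*(b) Let $A,A'\subseteq\mathcal C$, and suppose $p_b\le w$ on $A'$. If $A$ contains a weight of at least $w$, or if $\|A\|\ge2w$, then*
$$v(A')\le C\,(1+\|A'\|/w)\,v(A).$$

*Proof.* (a) Normalize $\|\mathcal C\|=1$ and take $T\ge0$. Let $\beta$ be the error probability. If the largest squared weight exceeds $\rho$, that sign is never read. Then $\beta$ is at least half its influence, and (EC.3) applies.

Otherwise, write the weighted sum as $X=M+Z$, where $M$ collects the terms that are read. Given the transcript, $Z$ is a sum of independent symmetric terms of size at most $\sqrt\rho$, with variance in $[1-\rho,1]$. Consider three ranges of $M$.

- If $M\le T$, then $g=1$ has conditional probability at most $1/2$. Thus $\mathrm P(g=1,M\le T)\le\beta$.
- If $T<M\le T+4$, the Berry–Esseen theorem shows that, for small $\rho$, both values of $g$ have conditional probability at least an absolute constant $c_1$. Thus $\mathrm P(T<M\le T+4)\le\beta/c_1$.
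- By the symmetry of $Z$, $\mathrm P(M>T+4)\le2\mathrm P(X>T+4)$.

We bound the last probability by a simple local tail estimate (cf. Devroye and Lugosi 2008). Add the terms of $X$ in a fixed order. Some partial sum exceeds $T$ with probability at most $2\mathrm Eg$, by symmetry of the remaining terms. The first such sum is at most $T+1$, and the remaining terms exceed $3$ in total with probability at most $1/9$. Hence $\mathrm P(X>T+4)\le\frac29\mathrm Eg$.

Altogether, $\mathrm Eg\le\beta+\beta/c_1+\frac49\mathrm Eg$. This proves (a).

(b) Let $X=\sum_{A}p_bs_b$ and $Z=\sum_{A'\setminus A}p_bs_b$. Under the first hypothesis, $\mathrm P(|X|\ge w)\ge1/2$. Under the second, the Paley–Zygmund inequality gives $\mathrm P(|X|\ge w)\ge3/16$.

Fix the signs outside $A\cup A'$. We may then take $g=\mathbf 1\{X+Z>T\}$ with $T\ge0$. For an independent uniform sign $\xi$, let $\varphi(x)=\mathrm P(x\xi+Z>T)\le1/2$. If $x'\ge x\ge0$, then
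$$\varphi(x')\ge\tfrac12\mathrm P(Z>T-x)\ge\tfrac12\varphi(x).$$
Consequently,
$$\operatorname{Var}g\le\mathrm E\varphi(|X|)\le12\,\mathrm E\big[\varphi(|X|);|X|\ge w\big].$$

For $x\ge w$, the sign $\xi$ is a heaviest coordinate of $x\xi+Z$. By (EC.3), its influence is at least $c\varphi(x)/(1+\|A'\|/w)$. Negating all signs in $A$ therefore changes $g$ with probability at least $c\operatorname{Var}g/(1+\|A'\|/w)$.

Comparing both sign vectors with an independent redraw on $A$ shows that this probability is at most $4\,\mathrm E\operatorname{Var}(g\mid s_b,\ b\notin A)$. Now average over the fixed signs and use $v(A')\le v(A\cup A')$. ∎

### EC.1.3. Reduction to two-way contests

Fix $j\ne j_0$ and $i\ne j$, and let $g=g_j$. Generate $V$ as follows. Put each $b$ in a set $\mathcal C$ independently with probability $2c_0$. On $\mathcal C$, let $V_b=j$ or $V_b=i$ according as a uniform sign $s_b$ is $+1$ or $-1$. Off $\mathcal C$, draw $V_b$ from the normalized remainder of $\nu_b$.

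Let $\mathcal H$ record $\mathcal C$ and the votes off it. Given $\mathcal H$, increasing $\sum_{\mathcal C}p_bs_b$ raises the total of $j$, lowers that of $i$, and leaves the others fixed. Thus $g$ is a threshold function of the signs, and $v(\cdot)$ is defined conditionally on $\mathcal H$.

For $h\in[0,1]^B$, let $A_h$ retain each $b\in\mathcal C$ independently with probability $h_b$. Set $\mathcal E_i(h)=\mathrm E\,v(A_h)$.

**Lemma EC.4.** *(a) $\sum_{i\ne j}\mathcal E_i(h)\asymp\mathrm{NS}_g(h)$.*

*(b) Let $x_b\in[0,1]$ sum to $r$, and let $F=\{\sum_{\mathcal C}x_b<c_0r/2\}$. Then $\mathrm E[v(\mathcal C);F]\le q_je^{-c_0r/8}$.*

*(c) Let $B>\sqrt n$, $K\ge1$, and $h\ge\varepsilon^*/K$. Outside the event $F_0=\{\sum_{\mathcal C}\psi_b<c_0n/2\}$,*
$$\mathrm P\Big(\sum_{b\in A_h}m_b^2\ge\frac{c_0n}{4K}\ \Big|\ \mathcal H\Big)\ge\frac cK.$$
*Moreover, $\mathrm E[v(\mathcal C);F_0]\le q_je^{-c_0\sqrt n/8}$.*

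*Proof.* (a) Redrawing the signs on $A_h$ changes $g$ with probability $2\mathcal E_i(h)$. This operation gives independent pairs with positive laws. Their only off-diagonal entries are $c_0h_b/2$ at $(i,j)$ and $(j,i)$. Lemma EC.2(b) yields the upper bound.

For the lower bound, apply the $k-1$ corresponding Markov kernels in some order and then in the reverse order. The initial and final votes have a positive law, since the composite operator has the form $PP^*$. A union bound shows that $g$ changes with probability at most $4\sum_i\mathcal E_i(h)$.

Each kernel holds any vote with probability at least $1/2$. The composite law therefore has mass at least $ch_b$ at $(i,j)$ for every $i\ne j$. Hence
$$\mathrm E\big(u(V_b)-u(V_b')\big)^2\ge ch_b\sum_i(u(i)-u(j))^2\ge ch_b\operatorname{Var}u(V_b).$$
Parts (c) and (a) of Lemma EC.2 complete the argument.

(b) Let $\xi_b=\mathbf 1\{b\in\mathcal C,\ s_b=1\}$. These are independent Bernoulli$(c_0)$ variables. We can generate $V_b$ as $j$ when $\xi_b=1$ and as an independent residual draw otherwise. Changing a vote to $j$ cannot unseat $j$, so $\mathrm E[g\mid\xi]$ is nondecreasing. Since $v(\mathcal C)\le\mathrm E[g\mid\mathcal H]$, the Harris and Chernoff inequalities give
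$$\mathrm E[v(\mathcal C);F]\le\mathrm P\Big(g=1,\ \sum_bx_b\xi_b<\frac{c_0r}2\Big)\le q_je^{-c_0r/8}.$$

(c) Outside $F_0$, the sum has conditional mean $z\ge c_0n/(2K)$ and conditional variance at most $nz$. By Paley–Zygmund, it is at least $z/2$ with probability at least $z/(4z+4n)$. The last claim is (b) with $x_b=\psi_b/\sqrt n$. ∎

### EC.1.4. Equal rates

**Lemma EC.5.** *For $\delta\in(0,1]$, $\mathrm{NS}(\delta\mathbf 1)\le C\min\{\sqrt\delta,\delta\sqrt B\}$. For equal weights and a neutral prior, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* The upper bound is the argument of Peres (2004), in the product-space form of Blais et al. (2010). Partition the parameters into $r$ blocks. Draw two independent copies of each block's votes, and select one by a uniform sign. Each comparison of two vote totals is then a threshold function of $r$ signs, whose influences sum to at most $\sqrt r$.

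These comparisons determine $f$. So the probabilities that redrawing a block changes $f$ sum to at most $k^2\sqrt r$. Singleton blocks and (EC.1) give $\mathrm{NS}(\delta\mathbf 1)\le k^2\delta\sqrt B$. A uniformly random assignment to $r=\lfloor1/\delta\rfloor$ blocks gives $\mathrm{NS}(\delta\mathbf 1)\le k^2/\sqrt r$.

For the lower bound, the votes are i.i.d. uniform. Let $a(r)$ be the probability that redrawing $r$ specified votes changes $f$. We claim that $a(r)\ge c\sqrt{r/B}$. Since $a$ is nondecreasing and $a(1)>0$, it suffices to treat large $B$ and $1\le r\le B/2$.

Let $x$ be the count vector of the other $M=B-r$ votes. Consider the event
$$-1\le x_1-x_2<\sqrt r,\qquad M/k-2\sqrt B\le x_l\le M/k-\sqrt B\quad(l\ge3).$$
It contains at least $c\sqrt r\,B^{(k-2)/2}$ count vectors. By Stirling's formula, each has probability at least $cB^{-(k-1)/2}$. The event therefore has probability at least $c\sqrt{r/B}$.

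On this event, either of Solutions 1 and 2 wins if it leads every rival by at least $\sqrt r$ among the $r$ specified votes. Such a lead has positive probability for each $r$, with a positive limit by the central limit theorem. This proves the claim.

Finally, for $Z\sim\mathrm{Bin}(B,\delta)$, we have $\mathrm{NS}(\delta\mathbf 1)=\mathrm E\,a(Z)$ and $\mathrm E\sqrt Z\ge c\min\{B\delta,\sqrt{B\delta}\}$. ∎

## EC.2. Proofs of Results in Section 3

*Proof of Theorem 1.* The upper bound follows from the first assertion of Theorem 2, proved independently in Section EC.3. For the lower bound, fix a procedure. Fix also $j\ne j_0$ and $i\ne j$, and use the construction of Section EC.1.3.

**Step 1. Reduction to exact queries.** This step is in the spirit of Feige et al. (1994) and Gu et al. (2025). Choose integers $t_b\ge0$, and set $h_b=(1+t_b)^{-1/2}$ and $A=A_h$. Take $Q_b$ from Lemma EC.1 with $t=t_b$, and generate the initial data as follows.

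- For $b\in A$, draw $D_b$ independently from the normalization of $Q_b$.
- For $b\notin A$ with $V_b=l$, draw $D_b$ from the normalization of $\mathrm P(D_b\in\cdot\,,V_b=l)-\mathbf 1\{l\in\{i,j\}\}Q_b$.

For $l\in\{i,j\}$, $\mathrm P(b\in A,V_b=l)=c_0h_b$, which is the mass of $Q_b$. Thus $(D_b,V_b)$ has its correct law. Generate the remaining replications from their conditional law given $(D_b,V_b)$, independently over $b$.

Let $\mathcal G$ record $\mathcal H$, $A$, the signs off $A$, and all $D_b$. Given $\mathcal G$, the signs on $A$ are independent and uniform, and
$$\mathrm E[\operatorname{Var}(g\mid\mathcal G)\mid\mathcal H,A]=v(A).$$
We can simulate the procedure from $\mathcal G$ and independent randomness. A sign $s_b$ with $b\in A$ must be read only when the procedure requests a $(t_b+1)$th replication of some solution at $\theta_b$. The prediction $\mathbf 1\{\hat\imath=j\}$ can differ from $g$ only when selection is false. In particular,
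$$\mathrm{PFS}\ge\mathcal E_i(h)\quad\text{if no sign is ever read.}\tag{EC.4}$$

**Step 2. The budget uncovers little variance.** Let $K=8/(\rho c_0)$ and $t_b=\lfloor K^2m_b^2\rfloor$. Then $h\ge\varepsilon^*/(2K)$. Reading $s_b$ requires more than $K^2m_b^2$ replications at $\theta_b$, so a sign with $m_b=\sqrt n$ is never read.

If $B\le\sqrt n$, no sign is read. The theorem then follows from (EC.4), Lemma EC.4(a), Lemma EC.2(a), and (EC.2).

Suppose $B>\sqrt n$. Every sign that is read has $m_b=\tau p_b$. On the event $G=\{\sum_Am_b^2\ge c_0n/(8K)\}$,
$$\tau^2\sum_{b\text{ read}}p_b^2\le\frac n{K^2}\le\rho\sum_Am_b^2\le\rho\tau^2\|A\|^2.$$
Apply Lemma EC.3(a) conditionally on $\mathcal G$, with $A$ as the set of coordinates. This gives $\mathrm{PFS}\ge c\,\mathrm E[v(A);G]$.

**Step 3. Removing the event $G$.** Given $\mathcal H$, both $v(A)$ and $\mathbf 1_G$ are nondecreasing in $A$. Harris's inequality and Lemma EC.4(c), with $2K$ in place of $K$, yield
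$$\mathrm{PFS}\ge c\,\mathrm E[v(A);F_0^c]\ge c\big(\mathcal E_i(h)-q_je^{-c_0\sqrt n/8}\big).$$
Sum over $i\ne j$. Lemma EC.4(a), Lemma EC.2(a), and (EC.2) give
$$\mathrm{PFS}\ge\big(c-C\sqrt n\,e^{-c_0\sqrt n/8}\big)\,\mathrm{NS}_{g_j}(\varepsilon^*).$$
Summing over $j\ne j_0$ proves the theorem for $n\ge n_0(k,L)$. For $n<n_0$,
$$\mathrm{PFS}^{\rm seq}_n\ge\mathrm{PFS}^{\rm seq}_{n_0}\ge c\,\mathrm{NS}(n_0^{-1/2}\mathbf 1)\ge c\,\mathrm{NS}(\mathbf 1)\ge c\,\mathrm{NS}(\varepsilon^*).\qquad∎$$

*Proof of Corollary 1.* For Part 1, apply Theorem 2 with $m_b=\min\{\sqrt n,n/B\}$, followed by Lemma EC.5. For Part 2, equal weights give $\varepsilon_b^*=\min\{1,\max\{n^{-1/2},B/n\}\}$, and Theorem 1 and Lemma EC.5 apply. For Part 3, every $\varepsilon_b^*$ equals $\delta=n^{-1/2}\le1/B$. Use (EC.1) and the fact that $1-(1-\delta)^d\asymp\delta d$ for $1\le d\le B$. ∎

## EC.3. Proof of the Result in Section 4

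*Proof of Theorem 2.* For an integer $\ell\ge0$, consider sampling $\theta_b$ alone, with the algorithm's batch sizes, until the first time $I_b\ge-\ell$. Call the resulting outputs the *level-$\ell$ data*, and let $T_b^\ell$ be their number. For a given $\ell$, these data are independent over $b$.

**Step 1. A single parameter.** Let $S=\log_2m_b-\ell$. If $S\le0$, no replication is taken. Otherwise, sampling stops at the first $a\ge0$ for which, at sample size $4^a$,
$$2^a\hat\Delta_b\ge S-a.$$
This happens by $a=\lceil S\rceil$.

At a fixed sample size, each difference of two sample means has prior predictive density at most $L$. Sampling thus continues beyond a stage $a<S$ with probability at most $C(S-a)2^{-a}$. Hence $\mathrm ET_b^\ell\le k+C\sum_{a<S}(S-a)2^a\le C2^S$. By the assumptions on $m$,
$$T_b^\ell\le4kn4^{-\ell},\qquad\sum_b\mathrm ET_b^\ell\le Cn2^{-\ell}.\tag{EC.5}$$

Suppose sampling stops at stage $a$ with sample best $i$, while $V_b=j\ne i$. Then
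$$0<\eta_i(\theta_b)-\eta_j(\theta_b)\le\zeta-2^{-a}(S-a)^+,$$
where the simulation error $\zeta$ is centered normal, independent of the means, with variance at most $2L^24^{-a}$. The difference of means has density at most $L$. This event therefore has probability at most
$$L\,\mathrm E\big(\zeta-2^{-a}(S-a)^+\big)^+\le C2^{-a}\exp\Big\{-\frac{((S-a)^+)^2}{4L^2}\Big\}.\tag{EC.6}$$
Summing over $i$, $j$, and $a$ bounds the error probability of the sample best by $C2^{-S}$.

Let $V_b^\ell$ be a posterior draw of $V_b$ given the level-$\ell$ data. It differs from the sample best with the same probability as $V_b$ does. Therefore
$$\mathrm P(V_b\ne V_b^\ell)\le C2^\ell/m_b.\tag{EC.7}$$
This bound also holds trivially when $S\le0$.

**Step 2. The last completed level.** Until every parameter has its level-$\ell$ data, the algorithm selects only parameters with $I_b<-\ell$. It therefore completes level $\ell$ whenever $\sum_bT_b^\ell\le n$. Let $\Lambda$ be the smallest completed level. It exists because large levels require no data.

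Let $\pi$ be the final posterior law of $i^*$. Step 4 has conditional error $1-\sum_i\pi_i^2\le2(1-\max_i\pi_i)$. Its PFS is thus at most twice that of any other selection rule using the same data, including $f(V^\Lambda)$. It remains to bound
$$\mathrm P\big(f(V)\ne f(V^0)\big)+\sum_{\ell\ge1}\mathrm P\Big(f(V)\ne f(V^\ell),\ \sum_bT_b^{\ell-1}>n\Big).\tag{EC.8}$$
The first term is at most $C\,\mathrm{NS}(1/m)$ by (EC.7) and Lemma EC.2.

**Step 3. False selection together with budget exhaustion.** Fix $\ell\ge1$ and write $T_b=T_b^{\ell-1}$. Let $(V_b',T_b')$ be a conditionally independent copy of $(V_b,T_b)$ given the level-$\ell$ data. Then $(V,V')$ has the law of $(V,V^\ell)$.

Set $\gamma=4^\ell/(32kn)$. By (EC.5), $\gamma(T_b+T_b')\le1$. Define
$$\tilde J_b(i,j)=\mathrm E\big[e^{\gamma(T_b+T_b')};\,V_b=i,\ V_b'=j\big].$$
Conditional independence makes this matrix symmetric and positive semidefinite. Since $e^x\le1+2x$ on $[0,1]$, its $i$th row sum is at most $(1+w_b)\nu_b(i)$, where $w_b=4\gamma\,\mathrm ET_b/c_0$.

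Increase the diagonal until these row bounds are equalities, and divide by $1+w_b$. The result is a positive law $J_b$ with $\tilde J_b\le(1+w_b)J_b$ entrywise. By (EC.7), its off-diagonal mass is at most $C2^\ell/m_b$.

Markov's inequality, Lemma EC.2, and (EC.5) now bound the $\ell$th term of (EC.8) by
$$e^{-\gamma n}\prod_b(1+w_b)\cdot C2^\ell\,\mathrm{NS}(1/m)\le C2^\ell\exp\Big\{-\frac{4^\ell-C2^\ell}{32k}\Big\}\mathrm{NS}(1/m).$$
These coefficients have a finite sum that depends only on $k$ and $L$. This proves the first assertion. The target efforts satisfy its hypotheses, so the second follows from the lower bound in Theorem 1. ∎

## EC.4. Proofs of Results in Section 5

*Proof of Theorem 3.* By conditioning on any initial randomization, we may assume that a static procedure spends a fixed number $N_b$ of replications at $\theta_b$. Take $t_b=N_b$ in Step 1 of the proof of Theorem 1. No sign is read, so (EC.4), Lemma EC.4(a), and (EC.2) give the lower bound.

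For the upper bound, give each solution $\lfloor N_b/k\rfloor$ replications at $\theta_b$ and return the MPB of a posterior draw. The calculation in (EC.6), with threshold zero, shows that each drawn vote is wrong with probability at most $C(1+N_b)^{-1/2}$. Lemma EC.2 applies.

Now assume equal weights and a neutral prior. Any allocation has $N_b\le2n/B$ on a set $H$ of at least $B/2$ parameters. Symmetry, monotonicity, and subadditivity give $\mathrm{NS}(\delta\mathbf 1)\le2\,\mathrm{NS}(\delta\mathbf 1_H)$. Equal allocation is therefore optimal up to a constant, and
$$\mathrm{PFS}^{\rm st}_n\asymp\mathrm{NS}\big((1+n/B)^{-1/2}\mathbf 1\big).$$
Lemma EC.5 completes the proof. ∎

*Proof of Theorem 4.* For the lower bound, take $B'=\min\{B,\lfloor n^{1/3}\rfloor\}$ equal weights and a neutral prior. By Corollary 1 and Theorem 3, the ratio has order $\sqrt{B'}$.

For the upper bound, let $N_b\ge0$ be real numbers with $\sum_bN_b\le Cn$, and put $\delta_b=(1+N_b)^{-1/2}$. Rescaling and rounding the $N_b$ changes $\delta$ by at most a constant factor. Theorem 3 and Lemma EC.2(a) thus give $\mathrm{PFS}^{\rm st}_n\le C\,\mathrm{NS}(\delta)$.

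The choice $N_b=n/B$ has $\delta\le\sqrt B\,\varepsilon^*$. With Theorem 1, this bounds the ratio by $C\sqrt B$.

To obtain the bound $Cn^{1/6}$, let $\kappa=\sqrt{c_0}/4$ and $H=\{b:m_b\ge\kappa\sqrt n\}$. This set is an initial segment of the parameters. Since $\psi_b\ge\kappa^2\sqrt n$ on $H$, we have $|H|\le\sqrt n/\kappa^2$. For $l\ge0$, define
$$r_l=2^l\lceil n^{1/3}\rceil,\qquad H_l=H\cap(r_l,2r_l].$$
Allocate
$$N_b=\begin{cases}r_0^2,&b\in H,\ b\le r_0,\\ 2^{-3l/2}r_0^2,&b\in H_l,\\ \psi_b,&b\notin H.\end{cases}$$
The total is at most $r_0^3(1+\sum_l2^{-l/2})+n\le Cn$.

Fix $g=g_j$ with $j\ne j_0$. By Theorem 1 and (EC.2), it suffices to prove $\mathrm{NS}_g(\delta)\le Cn^{1/6}\mathrm{NS}_g(\varepsilon^*)$. By subadditivity, we may treat the three groups separately.

**The first group.** Here $\delta_b\le n^{-1/3}\le n^{1/6}\varepsilon_b^*$, and Lemma EC.2(a) applies.

**The blocks $H_l$.** Suppose $H_l$ is nonempty, so that $r_l\le C\sqrt n$. Let $h_b=\mathbf 1\{b\le r_l\}/r_l$ and $w=p_{r_l}$. For $i\ne j$, take $A=A_h$ and $A'=A_{\delta\mathbf 1_{H_l}}$ conditionally independent given $\mathcal H$.

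Let $F$ be the event that $\mathcal C$ contains fewer than $c_0r_l/2$ of the first $r_l$ parameters. Outside $F$, the set $A$ is nonempty with conditional probability at least $1-e^{-c_0/2}$. When $A$ is nonempty, Lemma EC.3(b) applies. Moreover,
$$\mathrm E\big[\|A'\|/w\mid\mathcal H\big]\le\Big(\sum_{b\in H_l}\delta_b\Big)^{1/2}\le2^{7l/8}.$$
Conditional independence therefore gives, outside $F$,
$$\mathrm E[v(A')\mid\mathcal H]\le C2^{7l/8}\,\mathrm E[v(A)\mid\mathcal H].$$
Use Lemma EC.4(b) on $F$, sum over $i$, and apply Lemma EC.4(a). We obtain
$$\mathrm{NS}_g(\delta\mathbf 1_{H_l})\le C2^{7l/8}\,\mathrm{NS}_g(h)+Cq_je^{-c_0r_l/8}.$$

Since $h\le(\sqrt n/r_l)\varepsilon^*$ and $\sqrt n/r_l\ge c$, the first term is at most $C2^{-l/8}n^{1/6}\mathrm{NS}_g(\varepsilon^*)$. This is summable over $l$. The second terms sum to at most $Cq_j/\sqrt n$, which is at most $C\,\mathrm{NS}_g(\varepsilon^*)$ by (EC.2).

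**The parameters outside $H$.** If there are any, then $B>\sqrt n$, and each has $p_b=m_b/\tau<w:=\kappa\sqrt n/\tau$. Take $A=A_{\varepsilon^*}$ and $A'=A_{\delta\mathbf 1_{H^c}}$ conditionally independent given $\mathcal H$.

By Lemma EC.4(c), outside $F_0$ we have $\|A\|\ge\sqrt{c_0n}/(2\tau)=2w$ with conditional probability at least $c$. Outside $H$, we also have $\delta_b\le\sqrt{\varepsilon_b^*}\le n^{1/4}\varepsilon_b^*$. Hence
$$\mathrm E\big[\|A'\|^2/w^2\mid\mathcal H\big]\le\frac{n^{1/4}\sum_b\psi_b}{\kappa^2n}=\frac{n^{1/4}}{\kappa^2}.$$
Applying Lemma EC.3(b) and Lemma EC.4 as for the blocks gives
$$\mathrm{NS}_g(\delta\mathbf 1_{H^c})\le Cn^{1/8}\,\mathrm{NS}_g(\varepsilon^*)+Cq_je^{-c_0\sqrt n/8}\le Cn^{1/8}\,\mathrm{NS}_g(\varepsilon^*).$$
Adding the three groups proves the theorem. ∎
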